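# ON THE APPROXIMATION THRESHOLD OF MACHINE SEQUENCING WITH SET-UP TIMES

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas's scheduling polyhedron comes from a job shop model in which the time required between two operations on a machine depends on both operations, may be asymmetric, and obeys the triangle inequality. We determine the best exponent with which the minimum makespan in this model can be approximated, assuming P ≠ NP. Let $n$ be the number of operations and $\gamma=(\sqrt5-1)/2=0.618\ldots$ A schedule within a factor $O(n^\gamma)$ of the optimum can be found in polynomial time, even under arbitrary precedence constraints. For every $\varepsilon>0$ it is NP-hard to achieve the factor $n^{\gamma-\varepsilon}$, even with three operations per item. The number of machines is part of the input.

For job shops with symmetric set-up times in which no item revisits a machine, the exponent is $1/2$, and the clique inequalities alone give a bound within $O(\sqrt n)$ of the optimum. For symmetric set-up times and arbitrary precedence constraints the exponent is again $\gamma$. In that case we also give a procedure that either cuts off a given point from the scheduling polyhedron, or finds a schedule in which every completion time is at most $O(n^\gamma)$ times its value at that point.

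## Contents

1. Introduction
2. Some Properties of Schedules
3. A Recursive Sequencing Procedure
4. Switching Instances
5. Lower Bounds on the Approximation Ratio
6. Valid Inequalities and Their Identification

## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of operations, the last of which is a dummy "stop". Every other operation is assigned to one machine. The operations of a machine form a *clique*, and $E$ is the set of ordered pairs of distinct operations in a common clique. Precedence is given by an acyclic arc set $A$ that contains a path from every operation to $n$. We study the problem

$$
(\mathrm P)\qquad
\begin{array}{lll}
\min & t_n\\
& t_j-t_i\ge d_{ij}, & (i,j)\in A,\\
& t_j-t_i\ge d_{ij}\ \vee\ t_i-t_j\ge d_{ji}, & (i,j)\in E,\\
& t_i\ge0, & i\in N.
\end{array}
$$

The lengths $d_{ij}$ are positive integers, and within each clique they satisfy $d_{ik}\le d_{ij}+d_{jk}$. A pair that occurs in both $A$ and $E$ is regarded as two different arcs.

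Two special cases will be needed.

- An instance is a *job shop* if $A$ consists of paths, called *items*, that share only their last node $n$, and no item visits a machine twice. We do not count the stop among the operations of an item.
- An instance has *symmetric set-ups* if $d_{ij}=p_i+c_{ij}$ on $E$ and $d_{ij}\ge p_i$ on $A$. Here the processing times $p_i$ and set-up times $c_{ij}$ are given nonnegative integers, $p_n=0$, and $c$ is symmetric and satisfies the triangle inequality.

Balas [2] studied (P) when $A$ consists of items. He introduced the closed convex hull of the feasible set, characterized the facets of the corresponding polyhedron for one clique, and proposed them as cutting planes. They were later tested by Applegate and Cook [1]. The purpose of such inequalities is to bound the optimum of (P) from below. This raises the question of how good a bound one can obtain, from the clique inequalities or by any efficient method. Our main result answers the second part.

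**Theorem 1.1.** *Let $\gamma=(\sqrt5-1)/2$. Problem (P) has a polynomial-time $O(n^\gamma)$-approximation algorithm. For every $\varepsilon>0$, approximating its optimal value within $n^{\gamma-\varepsilon}$ is NP-hard, even for job shops with three operations per item.*

Job shops without set-up times behave very differently. They can be approximated within $O(\log^2n)$ [8, 14], although under a standard complexity assumption not within any constant [12]. For general precedence constraints without set-ups, see [10]. The closest earlier work with set-ups concerns a single server. Bhatia, Khuller and Naor [3] studied loading times that depend only on the class of operations being started. Charikar, Motwani, Raghavan and Silverstein [6] gave hardness results for the precedence-constrained traveling salesman problem, and algorithms for special cases. We know of no earlier ratio for (P) that is sublinear in $n$. Theorem 1.1 gives one in particular for the precedence-constrained asymmetric traveling salesman path problem with the triangle inequality, which is the case of one machine.

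The exponent comes from one recursion, which appears in both halves of the proof. Up to lower-order factors, a ratio $g$ on instances of size $w$ becomes a ratio $wg$ on instances of size $w^2g$. If $g=w^\gamma$, the exponent is preserved exactly when $\gamma^2+\gamma=1$.

Section 2 shows how schedules for subsets of $N$ can be joined. Section 3 contains the algorithm. Section 4 realizes the same recursion as a construction of hard instances, and Section 5 derives the lower bounds, including $n^{1/2-\varepsilon}$ for job shops with symmetric set-ups. Section 6 returns to the scheduling polyhedron. It shows that the clique inequalities can be arbitrarily weak in general, but attain the exponent $1/2$ for job shops with symmetric set-ups. It also gives an approximate solution of the constraint identification problem for all instances with symmetric set-ups.

## 2. Some Properties of Schedules

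A *schedule* for $X\subseteq N$ is a vector $t\in\mathbb R^X$ that satisfies the constraints of (P) involving only operations of $X$. Its *span* is $\max_i t_i-\min_i t_i$. Let $z(X)$ be the least span of a schedule for $X$. The optimal value of (P) is $z(N)$.

For $T\ge0$, let $D_T(X)$ be the digraph on $X$ whose arcs are

- the arcs of $A$ within $X$, and
- the pairs $(i,j)\in E$ within $X$ for which $d_{ji}>T$.

Call $T$ *admissible* for $X$ if $D_T(X)$ is acyclic and every arc of $A$ within $X$ has length at most $T$. Any number larger than an admissible one is admissible.

**Lemma 2.1.** *Let $T$ be admissible for $X$. Let $X_1,\dots,X_s$ be a partition of $X$ such that no arc of $D_T(X)$ goes from a later part to an earlier one. If schedules for the parts are placed one after another, with a pause of length $T$ between consecutive ones, the result is a schedule for $X$.*

*Proof.* Let $i$ lie in an earlier part than $j$, so that $t_j-t_i\ge T$. Then $(j,i)\notin A$. If $(i,j)\in A$, then $d_{ij}\le T$ by admissibility. If $(i,j)\in E$, then $d_{ij}\le T$ because $(j,i)$ is not an arc of $D_T(X)$. ∎

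**Lemma 2.2.**

(i) *If a schedule $t$ for $X$ has span at most $T$, then $t_i<t_j$ for every arc $(i,j)$ of $D_T(X)$, and $T$ is admissible.*

(ii) *The least admissible number $T_0$ satisfies $T_0\le z(X)$. In polynomial time one can find $T_0$ and a schedule for $X$ of span $(|X|-1)T_0$.*

*Proof.* If $d_{ji}>T$, the alternative $t_i-t_j\ge d_{ji}$ is impossible. Hence $t_j-t_i\ge d_{ij}>0$ on every arc of $D_T(X)$. This proves (i), and with it $T_0\le z(X)$.

Admissibility depends only on which lengths are at most $T$. Thus $T_0$ is zero or one of the lengths, and can be found by trial. For the schedule, apply Lemma 2.1 to the single operations in a topological order of $D_{T_0}(X)$. ∎

The next lemma uses a result on the asymmetric traveling salesman problem: under the triangle inequality, a tour at most 23 times as long as a shortest one can be found in polynomial time. The first constant ratio is due to Svensson, Tarnawski and Végh [15], and this value follows from Traub and Vygen [16].

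**Lemma 2.3.** *Suppose that no arc of $D_T(X)$ has both ends in $Y\subseteq X$. In polynomial time one can find a schedule for $Y$ whose span is at most $46T$ whenever $z(X)\le T$.*

*Proof.* No arc of $A$ lies within $Y$, so the machines can be treated separately. For each machine, find an approximate tour through its operations in $Y$. Start one of them at time zero and follow the tour, allowing time $d_{ij}$ between consecutive operations $i,j$. By the triangle inequality all disjunctions hold.

If $z(X)\le T$, an optimal schedule for $X$ orders these operations along a path of length at most $T$. The arc that closes this path has length at most $T$, since otherwise its reverse would belong to $D_T(X)$. A shortest tour therefore has length at most $2T$. ∎

## 3. A Recursive Sequencing Procedure

Let $T$ be admissible for $X$, and let $w$ be a positive integer. Suppose we have a subroutine that finds, for any set $B$ of $w$ operations, a schedule of span at most $\rho\,z(B)$, where $\rho\ge1$.

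The following procedure partitions $X$ into small sets, called *blocks*, and sets without internal arcs, called *layers*. It maintains the set $R$ of remaining operations. The *ancestors* of $b\in R$ are the operations from which $b$ can be reached in $D_T(R)$, including $b$ itself.

**Procedure SPLIT$(X,T,w)$.**

*Step 0.* Put $R=X$ and fix a topological order of $D_T(X)$.

*Step 1.* For each $b\in R$ with at least $w$ ancestors, let $B(b)$ consist of its first $w$ ancestors, and apply the subroutine to $B(b)$. If one of these schedules has span at most $T$, take its set as the next part, a block, and go to Step 3.

*Step 2.* Otherwise take the set of all sources of $D_T(R)$ as the next part, a layer, and schedule it by Lemma 2.3.

*Step 3.* Delete the new part from $R$. If $R\neq\emptyset$, go to Step 1. Otherwise join the schedules of the parts by Lemma 2.1.

No arc enters a new part from the rest of $R$, so the procedure always produces a schedule for $X$. It takes at most $|X|/w$ blocks. To count the layers we use the fact that each one is preceded by a failure of Step 1.

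**Lemma 3.1.** *Let $t^*$ be a schedule for $X$ such that $t^*_i<t^*_j$ for every arc $(i,j)$ of $D_T(X)$. Once $w\lceil\rho\rceil$ layers have been deleted, $R$ contains no operation $b$ with $t^*_b\le T$.*

*Proof.* Put $\tau=T/\rho$. We show by induction on $h\ge1$ that after $hw$ layers no operation $b$ with $t^*_b\le h\tau$ remains.

Consider $R$ just before layer number $(h-1)w+1$ is deleted. Every $i\in R$ satisfies $t^*_i\ge(h-1)\tau$. This follows from nonnegativity if $h=1$, and from the induction hypothesis otherwise.

Let $b\in R$ with $t^*_b\le h\tau$. All ancestors of $b$ have $t^*$-values in $[(h-1)\tau,h\tau]$. If there were at least $w$ of them, then $z(B(b))\le\tau$, and the subroutine would have returned a schedule of span at most $\rho\tau=T$. Step 1 would then have taken a block. Hence $b$ has fewer than $w$ ancestors.

The set of ancestors never grows, and while $b$ remains, every layer contains at least one of its members. So $b$ has been deleted after $w$ further layers. Taking $h=\lceil\rho\rceil$ proves the lemma. ∎

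**Theorem 3.2.** *For any set $X$ of $m$ operations, a schedule of span at most $800\,m^\gamma z(X)$ can be found in polynomial time.*

*Proof.* We define the algorithm recursively and argue by induction on $m$. Compute $T_0$. If $T_0=0$ or $m\le10^6$, return the schedule of Lemma 2.2(ii). In the first case its span is zero. In the second it is at most $m\,z(X)$, and $m^{1-\gamma}<200$.

Otherwise $m^{1-\gamma}>195$, and we can choose an integer $w$ with

$$\frac{m^{1-\gamma}}{100}\le w\le\frac{m^{1-\gamma}}{40}.$$

Use the algorithm itself as the subroutine, so that $\rho=800w^\gamma$. Run SPLIT for $T=2^hT_0$, $h=0,\dots,\lceil\log_2m\rceil$, and return the best schedule.

By Lemma 2.2(ii), one of these values satisfies $z(X)\le T\le2z(X)$. For this value, Lemma 2.2(i) shows that an optimal schedule starting at time zero meets the hypothesis of Lemma 3.1. There are therefore at most $w\lceil\rho\rceil\le2w\rho$ layers.

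Including its pause, a block takes time at most $2T$ and a layer at most $47T$. Since $(1-\gamma)(1+\gamma)=\gamma$ and $40^{1+\gamma}>376$, the ratio of the span to $z(X)$ is at most

$$\frac{4m}{w}+188\,w\rho\ \le\ 400\,m^\gamma+\frac{188\cdot800}{40^{1+\gamma}}\,m^\gamma\ \le\ 800\,m^\gamma .$$

A call on $m$ operations makes at most $m^2(\lceil\log_2m\rceil+1)\le m^3$ recursive calls, each on at most $m^{0.4}$ operations. At any depth of the recursion there are thus at most $m^{3(1+0.4+0.4^2+\cdots)}=m^5$ calls. The depth is $O(\log\log m)$, and each call does a polynomial amount of other work. ∎

## 4. Switching Instances

We construct the hard instances first in a simpler model, in which operations take no time and every machine has two settings.

A *switching instance* $I$ consists of a set of operations with a series-parallel partial order, and a set of machines. Each machine has a positive integer *switching time*. Each operation requires one machine in one of its two settings. A *timing* is a vector $t$ such that

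- $t_i\le t_j$ whenever $i$ precedes $j$, and
- $|t_i-t_j|\ge\lambda$ whenever $i$ and $j$ require different settings of a machine with switching time $\lambda$.

We write $|I|$ for the number of operations and $\sigma(I)$ for the least span of a timing.

Let $H$ be a graph with $\nu$ vertices, chromatic number $\chi(H)$ and stability number $\alpha(H)$. As in the reductions of Mastrolilli and Svensson [12], vertices will correspond to jobs that can proceed together when they are nonadjacent. The general idea of enlarging a gap by composing an instance with itself is also used in [3]. In our composition the inner instance acts as a delay, which is short if $\chi(H)$ is small and long if $\alpha(H)$ is small.

Given a switching instance $I$ and positive integers $r,g,\lambda$, put $w=\nu^r$ and define $I'=\Phi(I,r,g,\lambda)$ as follows.

1. For each $i\in\{1,\dots,r\}$ and each edge $e$ of $H$ there is a machine $(i,e)$ with switching time $\lambda$. Its settings are the two ends of $e$.
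2. A *test* for $x=(x_1,\dots,x_r)\in V(H)^r$ is a chain of operations. It begins with an operation on a private machine. It then contains, for each $i$ and each edge $e$ incident with $x_i$, an operation that requires machine $(i,e)$ in setting $x_i$.
3. A *run* for $x$ consists of $w$ tests for $x$ in series.
4. The *strand* of $x$ consists of $g$ runs for $x$ in series, with a copy of $I$ inserted in series between every two consecutive runs. Each copy of $I$ has its own machines.
5. $I'$ is the parallel composition of the $w$ strands.

A test has at most $r\nu$ operations, so

$$|I'|\le wg\,(wr\nu+|I|).\tag{4.1}$$

**Lemma 4.1.**

(i) $\sigma(I')\le\chi(H)^r\,(\lambda+g\,\sigma(I))$.

(ii) *If $\sigma(I)\ge\lambda$, then* $\ \sigma(I')\ge\lambda\left(\dfrac{wg}{2\alpha(H)^r}-1\right)$.

*Proof.* (i) Color $H$ optimally, and group the tuples $x$ according to the colors of their coordinates. This gives $\chi(H)^r$ classes. Two strands of one class never require different settings of a machine $(i,e)$, since their $i$-th coordinates would then be adjacent.

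All strands of a class can therefore be processed together in time $(g-1)\sigma(I)$. Each run is performed at a single instant, and each copy of $I$ by an optimal timing. Process the classes one after another, with pauses of length $\lambda$.

(ii) Take an optimal timing of $I'$ that starts at zero. It lies within the $Z=\lfloor\sigma(I')/\lambda\rfloor+1$ *windows* $[s\lambda,(s+1)\lambda)$, $0\le s<Z$. Call a test *tight* if all its operations lie in one window.

Within one window a machine $(i,e)$ is used in at most one setting. Consider the tuples that have a tight test in a given window. For each $i$, their $i$-th coordinates form a stable set of $H$. There are therefore at most $\alpha(H)^r$ such tuples.

We now count the $wg$ runs in two groups.

*Runs without a tight test.* A test that is not tight ends in a later window than it begins. The tests in the runs of one strand are in series, so fewer than $Z$ of them are not tight. Each strand thus has at most $Z/w$ runs without a tight test, and all strands together have at most $Z$.

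*Runs with a tight test.* Assign to each such run its strand and the window of one of its tight tests. Two runs of one strand are separated by a copy of $I$, hence by time at least $\lambda$, so they receive different windows. There are thus at most $Z\alpha(H)^r$ such runs.

It follows that $wg\le2Z\alpha(H)^r$. Since $\sigma(I')\ge\lambda(Z-1)$, this proves (ii). ∎

We iterate the construction, taking $g$ equal to the gap already obtained and $w$ roughly equal to $|I|$. Let $F_0=0,\ F_1=1,\ F_2=1,\dots$ be the Fibonacci numbers.

**Theorem 4.2.** *Fix $k\ge0$. Let $H$ be a graph with $\nu$ vertices, and let $\eta,\kappa$ be positive integers with $8\eta^2\kappa\le\nu$. In time polynomial in $\nu$ one can construct a switching instance $I_k$ with $O(\nu^{F_{2k+1}+1})$ operations and a positive integer $a_k$ such that*

(i) *if $\chi(H)\le\eta$, then $\sigma(I_k)\le a_k$;*

(ii) *if $\alpha(H)\le\eta$, then $\sigma(I_k)\ge\kappa^{F_{2k}}a_k$.*

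*Proof.* Let $I_0$ consist of two unordered operations that require different settings of a machine with switching time 1, and let $a_0=1$. For $k\ge1$ put

$$r=F_{2k-1},\qquad g=\kappa^{F_{2k-2}},\qquad\lambda=g\,a_{k-1},$$

$$I_k=\Phi(I_{k-1},r,g,\lambda),\qquad a_k=2\eta^r\lambda .$$

If $\chi(H)\le\eta$, then by induction and Lemma 4.1(i),

$$\sigma(I_k)\le\eta^r(\lambda+g\,a_{k-1})=a_k.$$

If $\alpha(H)\le\eta$, then $\sigma(I_{k-1})\ge\lambda$ by induction. Since $\nu^r\ge8\eta^{2r}\kappa^r$, Lemma 4.1(ii) gives

$$\sigma(I_k)\ \ge\ \lambda(4\eta^r\kappa^rg-1)\ \ge\ \kappa^rg\,a_k\ =\ \kappa^{F_{2k}}a_k .$$

By induction, both terms in the parenthesis of (4.1) are $O(\nu^{F_{2k-1}+1})$. Also $wg\le\nu^{F_{2k}}$, which gives the bound on $|I_k|$. For fixed $k$, all numbers in the construction are polynomial in $\nu$. ∎

*Example 4.1.* Disregard the length of a test and the difference between $\kappa$ and $\nu$. Then $I_1$ consists of $\nu$ chains of length $\nu$ and has gap $\nu$. The instance $I_2$ has $\nu^2$ strands, each with $\nu$ runs of length $\nu^2$ separated by copies of $I_1$. Its size is $\nu^5$ and its gap is $\nu^3$. The successive exponents are $1/2,\ 3/5,\ 8/13,\ 21/34,\dots$

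## 5. Lower Bounds on the Approximation Ratio

We first translate switching instances into instances of (P). For a job shop, the partial order is enforced by additional machines with asymmetric lengths.

**Lemma 5.1.** *Given a switching instance $I$ with $m$ operations and a positive integer $b$, one can construct in polynomial time*

(a) *an instance with $n=m+1$, series-parallel precedence constraints and symmetric set-ups, and*

(b) *a job shop with $n=3m+1$ and three operations per item,*

*each of which satisfies*

$$3m\min\{\sigma(I),b\}\ \le\ z(N)\ \le\ 3m(\sigma(I)+1).$$

*Instance (a) does not depend on $b$.*

*Proof.* Build the partial order from single operations by binary series and parallel compositions. Each series composition has a *joint* $(U,W)$, where $U$ is the set of maximal operations of its first part and $W$ is the set of minimal operations of its second part. The order is generated by the pairs in the sets $U\times W$. An operation belongs to at most one set $U$, because it ceases to be maximal after that composition. Likewise it belongs to at most one set $W$.

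In both instances we keep the operations and machines of $I$. On a machine with switching time $\lambda$, put $d_{uv}=1$ if $u$ and $v$ require the same setting, and $d_{uv}=1+3m\lambda$ otherwise. All arcs of $A$ will have length 1.

For (a), let $A$ consist of the pairs in the sets $U\times W$ and the arcs from the maximal operations of $I$ to the stop. The set-ups are symmetric, with $p_i=1$ for $i\ne n$.

For (b), extend each operation $v$ to an item $v^-,v,v^+$, followed by the stop. For each joint $(U,W)$ introduce a machine that performs $u^+$ for $u\in U$ and $v^-$ for $v\in W$. On this machine every arc $(v^-,u^+)$ has length $3mb$, and every other arc has length 1. The triangle inequality holds, since any path from an operation $v^-$ to an operation $u^+$ contains a long arc. The remaining new operations receive private machines. No item visits a machine twice.

*Upper bound.* Take an optimal timing $t$ that starts at zero. Number the operations of $I$ by $\pi(v)\in\{0,\dots,m-1\}$, following a linear extension along which $t$ is nondecreasing. Start $v$ at time $3mt_v+3\pi(v)+1$. In (b), start $v^-$ one unit earlier and $v^+$ one unit later. Start the stop at $3m(\sigma(I)+1)$.

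Any two starting times differ by at least 1, and they follow the order $\pi$. Operations with different settings on a machine of $I$ are at least $3m\lambda+3$ apart. At each joint, every $u^+$ comes before every $v^-$. All constraints therefore hold.

*Lower bound.* Take a schedule with $t_n<3mb$. In (b), every $u^+$ must come before every $v^-$ at each joint. Thus in both instances the schedule respects the order of $I$. Its restriction to the operations of $I$, divided by $3m$, is a timing. Hence $t_n\ge3m\sigma(I)$. ∎

We use the following result of Feige and Kilian [7], as derandomized by Zuckerman [17]. It is the gap established there in proving that the chromatic number is hard to approximate.

> *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish graphs $H$ on $\nu$ vertices with $\chi(H)\le\nu^\delta$ from those with $\alpha(H)\le\nu^\delta$.*

In applying it we may assume that $\nu$ exceeds any given constant.

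**Theorem 5.2.** *For every $\varepsilon>0$ it is NP-hard, given an instance of (P) and an integer $a$, to distinguish $z(N)\le a$ from $z(N)>n^{\gamma-\varepsilon}a$. This holds for job shops with three operations per item. It also holds for instances with symmetric set-ups and series-parallel precedence constraints.*

*Proof.* We may assume $\varepsilon<\gamma$. Since $F_{2k}/(F_{2k+1}+1)\to\gamma$, we can fix $k$ and $\delta>0$ such that

$$(1-3\delta)F_{2k}>(\gamma-\varepsilon)(F_{2k+1}+1).\tag{5.1}$$

Given $H$, put $\eta=\lfloor\nu^\delta\rfloor$ and $\kappa=\lfloor\nu/(8\eta^2)\rfloor$. For large $\nu$ we have $\kappa\ge\nu^{1-3\delta}$. Construct $I_k$ and $a_k$ by Theorem 4.2. Apply either part of Lemma 5.1 with $b=\kappa^{F_{2k}}a_k$, and put $a=6|I_k|a_k$.

If $\chi(H)\le\nu^\delta$, then $z(N)\le a$. If $\alpha(H)\le\nu^\delta$, then $z(N)\ge\frac12\kappa^{F_{2k}}a$. Since $n=O(\nu^{F_{2k+1}+1})$, inequality (5.1) gives $\frac12\kappa^{F_{2k}}>n^{\gamma-\varepsilon}$ for large $\nu$. ∎

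Theorems 3.2 and 5.2 together prove Theorem 1.1. For job shops with symmetric set-ups, a variant of the first stage of the construction is still available.

**Theorem 5.3.** *For every $\varepsilon>0$, it is NP-hard to approximate $z(N)$ within $n^{1/2-\varepsilon}$ for job shops with symmetric set-ups.*

*Proof.* Fix $r$ and $\delta>0$ with $r(1-2\delta)>(\frac12-\varepsilon)(2r+1)$, where we may assume $\varepsilon<1/2$. Put $w=\nu^r$ and $\eta=\lfloor\nu^\delta\rfloor$.

Let $I$ be the parallel composition of one run for each $x\in V(H)^r$. This time use a separate copy of the machines $(i,e)$ for each of the $w$ positions in a run. All switching times are 1. No chain visits a machine twice, so Lemma 5.1(a) yields a job shop with symmetric set-ups and $n\le r\nu^{2r+1}+1$.

If $\chi(H)\le\eta$, then $\sigma(I)\le\eta^r$, as in Lemma 4.1(i).

Suppose $\alpha(H)\le\eta$, and cover an optimal timing by $Z=\lfloor\sigma(I)\rfloor+1$ unit windows. Each chain has fewer than $Z$ tests that are not tight. For each window and each position there are at most $\eta^r$ tight tests. Thus $w^2\le wZ+wZ\eta^r$, and so $\sigma(I)\ge w/(4\eta^r)$ for large $\nu$.

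By Lemma 5.1, the two cases are separated by a factor of at least $\nu^{r(1-2\delta)}/8$. This exceeds $n^{1/2-\varepsilon}$ for large $\nu$. ∎

*Remark.* Without the triangle inequality the exponent is 1. Lemma 2.2 does not use that inequality and still gives the ratio $n-1$. Conversely, put the vertices of $H$ on one machine, with length $\nu$ between adjacent vertices and length 1 on all other arcs. The optimum is $O(\nu\chi(H))$ and at least $\nu(\nu/\alpha(H)-1)$, so the ratio $n^{1-\varepsilon}$ is NP-hard to achieve.

## 6. Valid Inequalities and Their Identification

As in [2], let $P(N)$ be the closed convex hull of the schedules for $N$. For a clique $K$, let $P(K)$ be the closed convex hull of those schedules for $K$ in which each $t_i$ is at least the length of a longest path of $A$ ending at $i$. The *clique bound* $z_C$ is the minimum of $t_n$ subject to $t\ge0$, the precedence constraints, and all inequalities valid for the polyhedra $P(K)$.

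Theorem 5.2 limits every efficiently identifiable family of cutting planes.

**Corollary 6.1.** *Suppose that each job shop is assigned a system of valid inequalities for $P(N)$, each of polynomial encoding length, for which a violated member can be found in polynomial time whenever one exists. Unless P = NP, there is no $\varepsilon>0$ such that the minimum of $t_n$ over this system is always at least $z(N)/n^{\gamma-\varepsilon}$.*

*Proof.* The minimum can be computed in polynomial time by the ellipsoid method [9]. Apply Theorem 5.2. ∎

The clique bound itself can be much weaker than this.

*Example 6.1.* Take two items $1\to2\to5$ and $3\to4\to5$, with arcs of length 1, and the cliques $\{1,4\}$ and $\{2,3\}$. Let $d_{41}=d_{23}=1$ and $d_{14}=d_{32}=M$. Choosing both short arcs creates a cycle, so $z(N)>M$.

The point $(2,3,2,3,4)$ satisfies the precedence constraints. On the two cliques it dominates the schedules $(t_4,t_1)=(1,2)$ and $(t_2,t_3)=(1,2)$. The unit vectors are recession directions of $P(K)$ [2, Theorem 3.4], so the point satisfies all clique inequalities. Hence $z_C\le4$ for every $M$.

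For the rest of this section we assume symmetric set-ups. Let $S$ be a nonempty subset of a clique, and choose a rooted minimum spanning tree of $S$ with respect to $c$. Let $u_i$ be $p_i$ plus the length of the edge from $i$ to its parent, with $u_i=p_i$ at the root. Put

$$\Lambda(S)=\sum_{i\in S}u_i .$$

Let $\Delta=c_{hk}$ be the largest set-up time within $S$, with $\Delta=0$ if $|S|=1$. Consider the inequalities

$$\sum_{i\in S}u_i(t_i+p_i+\Delta)\ge\tfrac12\Lambda(S)^2,\tag{6.1}$$

$$t_h+t_k\ge\Delta\qquad(\text{if }|S|\ge2).\tag{6.2}$$

The first is modeled on the inequalities of Queyranne [13], with Bird's spanning tree cost shares [4] added to the processing times.

**Lemma 6.2.**

(i) *Inequalities (6.1) and (6.2) are valid for $P(K)$ whenever $S\subseteq K$.*

(ii) *Every vector that satisfies them has $\Lambda(S)\le6\max_{i\in S}(t_i+p_i)$.*

(iii) *Every arc of $E$ within $S$ has length at most $\Lambda(S)$. For every subset of $S$ one can find in polynomial time a Hamilton path of $d$-length at most $2\Lambda(S)$.*

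*Proof.* (i) Fix a schedule and $i\in S$. Let $Q$ consist of $i$ and the operations of $S$ that start before it. Let $\ell$ be the $c$-length of the path through $Q$ in the order of the schedule. Then $t_i+p_i\ge\ell+\sum_{j\in Q}p_j$.

Delete from the tree the edges joining members of $Q$ to their parents. Add this path and, if necessary, one edge from $Q$ to the root. The result is connected, so by minimality the deleted edges have total length at most $\ell+\Delta$. Therefore

$$t_i+p_i+\Delta\ge\sum_{j\in Q}u_j .$$

Multiplying by $u_i$ and summing over $i$ gives (6.1). Inequality (6.2) holds because the later of $h$ and $k$ starts no earlier than $c_{hk}$.

(ii) Let $y=\max_{i\in S}(t_i+p_i)$. If $\Lambda(S)>0$, then (6.1) gives $\Lambda(S)\le2(y+\Delta)$, and $\Delta\le2y$ by (6.2) or because $\Delta=0$. If $\Lambda(S)=0$, the assertion only requires $y\ge0$. We understand (ii) as a statement about nonnegative vectors, and use it only for these.

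(iii) Both assertions follow from the triangle inequality. For the second, shortcut a walk around the doubled tree. ∎

**Theorem 6.3.** *For a job shop with symmetric set-ups, a schedule with $t_n\le30\sqrt n\,z_C$ can be found in polynomial time.*

*Proof.* Let $T$ be the largest of the numbers $\Lambda(K)$, taken over the machines, and the lengths of the items as paths to $n$. Every point feasible for the clique bound satisfies $t_i+p_i\le t_n$ for all $i$. Lemma 6.2 therefore gives $T\le6z_C$. All arcs have length at most $T$, so $T$ is admissible and $D_T(N)$ has only the arcs of $A$.

Make each item with more than $\sqrt n$ operations a part by itself. There are at most $\sqrt n$ such parts, and each has a schedule of span at most $T$. Next, for $h=1,\dots,\lfloor\sqrt n\rfloor$, form a part from the $h$-th operations of the other items. By Lemma 6.2(iii), each of these has a schedule of span at most $2T$. The stop is the last part. Lemma 2.1 gives a schedule of span at most $5\sqrt n\,T$. ∎

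By Theorem 5.3, no polynomial-time lower bound has a better worst-case exponent on these instances, unless P = NP.

Finally we turn to the constraint identification problem of [2, Section 6], posed for the whole polyhedron $P(N)$. Procedure SPLIT solves it up to the factor $O(n^\gamma)$, and the only cuts needed beyond precedence and clique inequalities involve one variable.

**Theorem 6.4.** *For instances with symmetric set-ups and arbitrary precedence constraints, there is a polynomial-time procedure which, given a rational $\bar t\in\mathbb R^n$, returns either*

(i) *an inequality valid for $P(N)$ and violated by $\bar t$, which is a precedence constraint, an inequality (6.1) or (6.2), or a lower bound on one variable; or*

(ii) *a schedule $t$ with $t_i+p_i\le Cn^\gamma(\bar t_i+p_i)$ for all $i\in N$, where $C$ is an absolute constant.*

*Proof.* For $T>0$ let

$$Y_T=\{i\in N:\ \bar t_i+p_i\le T/6\}.$$

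As $T$ varies, at most $n$ distinct nonempty sets $S$ arise by intersecting $Y_T$ with the operations of a machine. Check (6.1) and (6.2) for these sets, together with nonnegativity and the precedence constraints. If one of them fails, return it.

Otherwise each $Y_T$ contains all $A$-predecessors of its members, because $d_{ij}\ge p_i$ on $A$. Moreover, every arc within $Y_T$ has length at most $T$. For $(i,j)\in A$ this follows from $d_{ij}\le\bar t_j$, and for $(i,j)\in E$ from Lemma 6.2. In particular there are no arcs within $Y_{1/2}$, and we start all its operations at time zero.

Put $w=\lceil n^{1-\gamma}\rceil$ and $\rho=800w^\gamma$. For $T=1,2,4,\dots$, until all operations are scheduled, run SPLIT$(X,T,w)$ on $X=Y_T\setminus Y_{T/2}$. Use Theorem 3.2 as the subroutine, and schedule each layer with span at most $2T$ by Lemma 6.2(iii).

Here $T$ is admissible and $D_T(X)$ contains only arcs of $A$. So the restriction to $X$ of *every* schedule for $N$ satisfies the hypothesis of Lemma 3.1. If an operation $i$ remains after $w\lceil\rho\rceil$ layers, it follows that $t_i\ge T$ is valid for $P(N)$. Since $\bar t_i\le T/6$, we return this inequality.

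If this never happens, place all the parts in the order in which they were found, preceding each part of phase $T$ by a pause of length $T$. The result is a schedule, because arcs of $A$ between different parts go forward and all arcs within $Y_T$ have length at most $T$.

Phase $T$ lasts at most $3T(n/w+w\lceil\rho\rceil)=O(n^\gamma T)$. Summing over the earlier phases shows that it also ends by time $O(n^\gamma T)$. Its operations satisfy $\bar t_i+p_i>T/12$, which proves (ii). The number of phases is polynomial in the encoding length of $\bar t$. ∎

The grouping by doubling deadlines follows Hall, Schulz, Shmoys and Wein [11]. The next proof uses the ellipsoid method in the manner of Carr, Fleischer, Leung and Phillips [5].

**Corollary 6.5.** *For instances with symmetric set-ups, the minimum of $\sum_i\omega_i(t_i+p_i)$ over $P(N)$ can be approximated within $O(n^\gamma)$ in polynomial time, for any nonnegative integer weights $\omega_i$. Unless P = NP, the exponent $\gamma$ cannot be lowered, either here or in Theorem 6.4.*

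*Proof.* For an integer $a$, use the ellipsoid method [9] to test whether $P(N)$ contains a point of value at most $a$. At each query, first check the bound on the objective and then apply Theorem 6.4. Either a query produces a schedule of value at most $Cn^\gamma a$, or every query produces a valid cut and the method concludes that no such point exists. The optimum is an integer, so binary search on $a$ proves the first assertion.

The weights $\omega_n=1$ and $\omega_i=0$ for $i\ne n$ give problem (P). A smaller exponent in either statement would therefore contradict Theorem 5.2. ∎

We do not know whether the approximation in Corollary 6.5 extends to asymmetric lengths. The instances of Section 5 use a growing number of machines, and the best exponent for a fixed number of machines with arbitrary precedence constraints is also left open.
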